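# Generalized HulC without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** HulC and its generalization GHulC turn a median unbiased estimator into a confidence interval by splitting the data at random into $B$ batches and reporting two order statistics of the batch estimates. Their guarantees rest on independence of the batches, which fails in samples drawn without replacement and in completely randomized experiments. In this paper, we determine what the random split guarantees by itself, for arbitrary populations and estimators. The miscoverage of HulC can exceed its nominal level by an unbounded factor. GHulC, in contrast, stays valid as $B\to\infty$, and we find its worst-case miscoverage to second order. For a one-sided bound, dependence costs exactly one batch: the worst case is the tail of $\mathrm{Bin}(B-1,1/2)$, up to $o(B^{-1/2})$. For the two-sided interval, the worst-case excess is an explicit term of order $B^{-1/2}$ when $B$ is even, and this term vanishes when $B$ is odd. The main tool is a Berry–Esseen theorem for sums of bounded functions of the blocks of a random partition, with a constant that does not depend on the block size.

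## 1 Introduction

Order statistics give confidence intervals for a median without any knowledge of the distribution, and this fact has become a general tool for inference. Suppose $\widehat\theta_1,\dots,\widehat\theta_B$ are estimators of a target $\theta_0$ computed on disjoint batches of the data. Their largest median bias is
$$
\mathcal E_B:=\max_{1\le j\le B}\Big(\frac12-\min\big\{\mathbb P(\widehat\theta_j\le\theta_0),\ \mathbb P(\widehat\theta_j\ge\theta_0)\big\}\Big)_+ .
$$
Let $G_n$ be the distribution function of $\mathrm{Bin}(n,1/2)$. If $\mathcal E_B=0$ and the estimators are independent, then
$$
\mathbb P\big(\widehat\theta_{(k+1)}>\theta_0\big)\le G_B(k). \tag{1}
$$
HulC (Kuchibhotla et al., 2024) uses (1) and its mirror image with $k=0$ and $B\approx\log_2(2/\alpha)$. GHulC (Paul and Kuchibhotla, 2024) lets $B$ grow. For asymptotically normal estimators, this lowers the width to $\sqrt{\pi/2}$ times that of the Wald interval.

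Both methods begin with a random split, but the proof of (1) never uses that randomness. It uses only independence of the observations. In surveys and randomized experiments the situation is reversed: the units are fixed, and randomization is the only source of probability. The batches are then dependent, and when they exhaust the population the last one is determined by the others. This raises a question. *What do HulC and GHulC guarantee when the random split is all that one has?*

For sample means, sampling without replacement only reduces variability, so one might expect (1) to persist. It does not. We show that, over all populations, batch sizes and median unbiased estimators,
$$
\sup\ \mathbb P\big(\widehat\theta_{(k+1)}>\theta_0\big)=G_{B-1}(k)+o(B^{-1/2}) \tag{2}
$$
at any fixed one-sided level below $1/2$. For the two-sided GHulC interval,
$$
\sup\ \mathbb P\big(\theta_0\notin\widehat{\mathrm{CI}}^{\mathtt{GHulC}}_{N,\alpha}\big)=\alpha+\mathbf 1\{B\text{ even}\}\,\frac{2\,|1-2\tau_\alpha|\,\varphi(z_{\alpha/2})}{\sqrt B}+o(B^{-1/2}), \tag{3}
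$$
where $\tau_\alpha$ is the probability with which GHulC picks the shorter of its two candidate intervals. A growing number of batches was introduced to shorten the interval. By (3), it also restores validity in settings where HulC fails.

Our contributions are the following.

1. We prove a Berry–Esseen bound of optimal order for sums of bounded statistics of random batches, uniformly in the batch size and the population size.
2. For signs, we show that dependence can enlarge a tail probability at order $B^{-1/2}$ only by biasing the parity of the number of positive signs.
3. We deduce (2) and (3), and show that HulC has no comparable guarantee.
4. We derive the limiting width of GHulC in this setting, under standard and non-standard conditions.

**Organization.** Section 2 describes the setting and states the two approximation theorems. Sections 3 and 4 treat coverage and width, and Section 5 lists open questions. The appendix contains a review of related work (Section S.1) and all proofs. We write $[n]=\{1,\dots,n\}$, and $\Phi$, $\varphi$, $z_{\alpha/2}$ for the standard normal distribution function, density and upper $\alpha/2$ quantile. The letters $C,c$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. Finally,
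$$
\epsilon_B:=B^{-3/5}(\log B)^2 .
$$

## 2 Normal Approximation for Random Batches

A *design with $B$ batches* has three ingredients. The first is a population $[M]$. The second is a list of disjoint sets $S_1,\dots,S_B\subseteq[M]$, drawn uniformly among all such lists with prescribed sizes $m_1,\dots,m_B\ge1$, where
$$
\max_j m_j\le 2\min_j m_j,\qquad N:=\sum_j m_j\le M. \tag{4}
$$
The third is a list of random elements $\xi_1,\dots,\xi_B$, independent of each other and of the sets. A *statistic of batch $j$* is any measurable function of $(S_j,\xi_j)$. The function may differ between batches, and the fixed data attached to the units are absorbed into it.

This covers the following situations.

- **Simple random sampling.** Draw $N$ of the $M$ units without replacement and split them at random.
- **Completely randomized experiments.** Potential outcomes and covariates are fixed. Split each arm at random into $B$ parts, and let $S_j$ be the union of the $j$-th parts. Here $\xi_j$ records the treatment assignment within $S_j$.
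- **Arbitrary data.** Condition on a data set of any origin and apply an estimator to batches of size $m$. If $\theta_0$ is a median of its values over all $m$-subsets, then $\mathcal E_B=0$ automatically.

**Theorem 1.** *In any design, let $Y_j\in[-1,1]$ be a statistic of batch $j$, let $T=\sum_{j=1}^BY_j$, and suppose $\sigma^2:=\operatorname{Var}(T)>0$. Then*
$$
\sigma^2\le\sum_{j=1}^B\operatorname{Var}(Y_j)+20
\qquad\text{and}\qquad
\sup_{x\in\mathbb R}\big|\mathbb P(T-\mathbb ET\le\sigma x)-\Phi(x)\big|\le\frac{CB}{\sigma^3}.
$$

When $\sigma^2\asymp B$ the rate is $B^{-1/2}$, which is optimal already for independent signs. The constant does not depend on $M$ or on the $m_j$. No smoothness, monotonicity or approximate linearity is assumed.

**Outline of the proof.** We divide the batches into two groups and condition on the units that each group receives. This leaves two independent problems of the same kind. The conditional mean of $T$ moves by only $O(1)$, because the components of the $Y_j$ that are linear in the units cancel. The main difficulty is to control the conditional variance. It obeys an upper bound for every realization, and the law of total variance shows that this bound is nearly attained on average. Hence it is nearly attained with high probability. The error from one halving is then sublinear in $B$, and the errors can be summed over all scales. See Section S.3.

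The effects in (2) and (3) have the same order as the error in Theorem 1, so they require a finer result.

**Theorem 2.** *In the setting of Theorem 1, let $B\ge2$ and suppose $\mathbb P(Y_j=1)=\mathbb P(Y_j=-1)=1/2$ for all $j$, allowing also $\sigma=0$. Let $K=\#\{j:Y_j=1\}$ and $\beta=\mathbb E(-1)^K$. For an integer $k$, put $y=B-2k-1$ and $x=y/\sqrt B$.*

1. *If $\sigma^2\ge B-B^{3/5}$, then for all $k$,*
$$
\Big|\mathbb P(K\le k)-\Phi\Big(-\frac y\sigma\Big)-(-1)^k\,\frac{\beta}{\sigma}\,\varphi\Big(\frac y\sigma\Big)\Big|\le C\epsilon_B .
$$
2. *For any value of $\sigma^2$, any $A\ge1$, and all $k$ with $1/A\le x\le A$,*
$$
\mathbb P(K\le k)\le G_B(k)+(-1)^k\,\frac{\beta\,\varphi(x)}{\sqrt B}+C_A\,\epsilon_B .
$$

**Outline of the proof.** If $\sigma^2<B-B^{3/5}$, the loss of variance outweighs the error in Theorem 1, and the tail is smaller than the binomial tail. Otherwise the linear component shared by the signs is small. This makes the skewness negligible and excludes every lattice structure except parity. Fourier inversion then gives the expansion. See Section S.4.

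## 3 Coverage Analysis

From now on $\widehat\theta_j$ is a real-valued statistic of batch $j$. We write $\sup_B$ for the supremum over all designs with $B$ batches, and over all estimators and targets with $\mathcal E_B=0$.

### 3.1 Coverage analysis of HulC

For independent median unbiased estimators, the range $[\widehat\theta_{(1)},\widehat\theta_{(B)}]$ misses $\theta_0$ with probability at most $2^{1-B}$.

**Proposition 1.** *For every $B\ge2$,*
$$
\sup\nolimits_B\ \mathbb P\big(\theta_0\notin[\widehat\theta_{(1)},\widehat\theta_{(B)}]\big)\ \ge\ 2^{1-B}\max\Big\{\frac{\sqrt{\pi B}}4,\ 1+\mathbf 1\{B\text{ even}\}\Big\}.
$$

Thus the ratio of actual to nominal miscoverage is unbounded as $\alpha\to0$. The proof is in Section S.5.

**Remark 1 (A product of two means).** The failure also occurs for familiar estimators. Let the units carry values $(v,w)\in\{\pm1\}^2$, each of the four equally often. Take $M=Bm$ and estimate $\theta_0=0$ by the product $\bar v_{S_j}\bar w_{S_j}$ of the batch means. By symmetry, $\mathcal E_B=0$.

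As $m\to\infty$, the two vectors of scaled batch means converge to independent copies of $(Z_j-\bar Z)_{j\le B}$, where the $Z_j$ are independent standard normal variables. Let $\nu$ be the law of the signs of this vector. It vanishes on the two constant patterns. The range misses when the two sign vectors are equal or opposite, so the limiting miscoverage is
$$
2\sum_s\nu(s)^2\ \ge\ \frac2{2^B-2}\ >\ 2^{1-B}.
$$

### 3.2 Coverage analysis of GHulC

Let $\alpha\in(0,1)$ and $B\ge\log_2(2/\alpha)$. Let $k_\alpha$ be the largest integer with $G_B(k_\alpha)\le\alpha/2$, and define $\tau_\alpha\in[0,1)$ by
$$
(1-\tau_\alpha)\,G_B(k_\alpha)+\tau_\alpha\,G_B(k_\alpha+1)=\alpha/2 .
$$
Independently of everything else, set $k^*=k_\alpha+1$ with probability $\tau_\alpha$, and $k^*=k_\alpha$ otherwise. In this notation, Algorithm 2 of Paul and Kuchibhotla (2024) returns
$$
\widehat{\mathrm{CI}}^{\mathtt{GHulC}}_{N,\alpha}=\big[\widehat\theta_{(k^*+1)},\ \widehat\theta_{(B-k^*)}\big].
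$$
Define
$$
\Gamma_{B,\alpha}:=\mathbf 1\{B\text{ even}\}\,\frac{2\,|1-2\tau_\alpha|\,\varphi(z_{\alpha/2})}{\sqrt B}.
$$
The following is our main result. It is proved in Section S.5.

**Theorem 3.**

1. *For all $B\ge2$ and $0\le k<B$ with $1/A\le(B-2k-1)/\sqrt B\le A$,*
$$
G_{B-1}(k)\ \le\ \sup\nolimits_B\ \mathbb P\big(\widehat\theta_{(k+1)}>\theta_0\big)\ \le\ G_{B-1}(k)+C_A\,\epsilon_B .
$$
2. *For all $\alpha\in(0,1)$ and $B\ge\log_2(2/\alpha)$,*
$$
\Big|\sup\nolimits_B\ \mathbb P\big(\theta_0\notin\widehat{\mathrm{CI}}^{\mathtt{GHulC}}_{N,\alpha}\big)-\alpha-\Gamma_{B,\alpha}\Big|\le C_\alpha\,\epsilon_B .
$$
3. *For the same $\alpha$ and $B$, any design, and estimators with any median bias,*
$$
\mathbb P\big(\theta_0\notin\widehat{\mathrm{CI}}^{\mathtt{GHulC}}_{N,\alpha}\big)\le\alpha+\Gamma_{B,\alpha}+C_\alpha\big(\epsilon_B+\sqrt B\,\mathcal E_B\big).
$$

*The lower bounds hold even if all batches have the same size and use the same non-randomized estimator.*

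In particular, GHulC needs no modification to be asymptotically valid, provided $B\to\infty$ and $\sqrt B\,\mathcal E_B\to0$. This holds at every sampling fraction, including $N=M$.

**Remark 2 (One more order statistic).** We have $G_B(k)-G_{B-1}(k-1)=2^{-B}\binom{B-1}{k}$, which has order $B^{-1/2}$ at $k=k_\alpha$. By part 1, there is therefore a $B_0(\alpha)$ such that for $B\ge B_0(\alpha)$ and $\mathcal E_B=0$, the interval $[\widehat\theta_{(k_\alpha)},\widehat\theta_{(B+1-k_\alpha)}]$ has coverage at least $1-\alpha$ in every design.

**Remark 3 (Even and odd $B$).** The two tails of the interval are governed by $K$ and $B-K$. For even $B$ these have the same parity, so the parity terms in Theorem 2 add. For odd $B$ they cancel. The effect is visible at practical values: for $B=12$ and $\alpha=0.05$, formula (E.13) shows that the worst-case miscoverage exceeds $0.065$.

## 4 Width Analysis

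Following Paul and Kuchibhotla (2024), we allow the distribution of the estimators to grow like any power $\rho>0$ near $\theta_0$, and write
$$
\mathscr G(a,b)=|a|^{1/\rho}\operatorname{sgn}(a)-|a-b|^{1/\rho}\operatorname{sgn}(a-b).
$$

**Theorem 4.** *Fix $\alpha\in(0,1)$ and consider a sequence of designs with $B\to\infty$. Suppose there are $\lambda_B>0$ such that, for every $t\in\mathbb R$,*
$$
\max_{j}\Big|\sqrt B\,\Big\{\mathbb P\big(\widehat\theta_j\le\theta_0+t/\lambda_B\big)-\frac12\Big\}-|t|^\rho\operatorname{sgn}(t)\Big|\to0. \tag{5}
$$
*Suppose also that $(4/B)\operatorname{Var}\big(\#\{j:\widehat\theta_j\le\theta_0\}\big)\to v$. Then $v\le1$, the coverage of GHulC converges to $\mathbb P(\sqrt v\,|Z|\le z_{\alpha/2})$ with $Z\sim N(0,1)$, and*
$$
\lambda_B\,\mathrm{Width}\big(\widehat{\mathrm{CI}}^{\mathtt{GHulC}}_{N,\alpha}\big)\ \overset d\to\ \mathscr G(W,z_{\alpha/2}),\qquad W\sim N(z_{\alpha/2}/2,\ v/4).
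$$

The proof is in Section S.6. The case $v=1$ gives the limit known for independent data, so dependence enters only through the number $v$.

**Comparison with Wald confidence intervals.** Suppose $\widehat\theta_j$ is close to $N(\theta_0,\varsigma^2B/N)$ in the local sense that (5) holds with $\rho=1$ and $\lambda_B=\sqrt{N/(2\pi\varsigma^2)}$. Then $\mathscr G(W,z_{\alpha/2})=z_{\alpha/2}$ for every $v$. The width is asymptotically $\sqrt{\pi/2}$ times $2z_{\alpha/2}\varsigma/\sqrt N$, the Wald width without a finite population correction.

## 5 Conclusions and Future Directions

Random splitting can replace independence in GHulC, but not in HulC. At second order, the price is one batch for a one-sided bound, and nothing for the two-sided interval with an odd number of batches.

Several questions remain. Our upper bounds have unspecified constants, so they give no numerical guarantee for small $B$. We do not know whether the supremum in (2) is at most $G_B(k+1)$ for all $B$ and $k$, which would remove the threshold in Remark 2. We have not tried to optimize the remainder $\epsilon_B$. Stratified and unequal-probability designs would be natural next cases.

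---

# Appendix to "Generalized HulC without Independence"

## S.1 Literature Review on Random Batches

Inference from replicated subsamples goes back to Mahalanobis (1946). Its without-replacement form is the random group method of variance estimation; see Wolter (2007, Chapter 2). For batches of size one, order-statistic intervals in a finite population are studied by Sedransk and Meyer (1978). For real data and estimators that increase in each observation, negative association (Joag-Dev and Proschan, 1983) gives (1) with $k=0$. Recent finite sample intervals for sampling without replacement and for experiments, such as those of Shekhar and Ramdas (2026) and Sandoval et al. (2026), concern means. Gasparin and Ramdas (2024) address the randomness of the HulC split for independent data.

For batches of size one, Theorem 1 is contained in Bolthausen's (1984) error bound for the combinatorial central limit theorem of Hoeffding (1951). Extensions cover nearly linear statistics (Bolthausen and Götze, 1993), doubly indexed statistics (Barbour and Chen, 2005), tensors (Dodos and Tyros, 2023) and stratified permutations (Tian et al., 2025). These results need a dominant linear part, or have constants that depend on the number of indices. In our problem that number is the batch size, and the linear part may be zero.

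The closest earlier results that are uniform in the batch size are concentration inequalities. Frankl and Kupavskii (2022) consider the number of sets of a random matching that belong to a given family. They give variance and sub-Gaussian bounds using the spectrum of the Kneser graph, and our Lemmas 2 and 3 refine that spectral calculation. Lemma 1 is due to Carlen et al. (2006) for singletons and to Barthe et al. (2011) for blocks. It also gives a sub-Gaussian bound, but at $\alpha=0.05$ the resulting interval spans almost twice as many order statistics as GHulC. We know of no earlier normal approximation for arbitrary bounded batch statistics that is uniform in the batch size.

Two further ideas are borrowed. The halving recursion in Section S.3 is in the spirit of the contraction method (Neininger and Rüschendorf, 2004). The parity example in Section S.5 is the divisibility barrier from the theory of hypergraph matchings (see Rödl et al., 2009).

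## S.2 Auxiliary Results

We may assume $N=M$. To see this, enlarge the batches with the unsampled units, always adding a random unit to a currently smallest batch. This preserves (4). Given the enlarged batches, the original ones are independent uniform subsets of them, and this randomness can be absorbed into the $\xi_j$.

Put $p_j=m_j/M$ and $q_j=p_j/(1-p_j)$. For $B\ge2$, condition (4) gives
$$
\frac1{2B}\le p_j\le\frac2{B+1},\qquad q_j\le\frac4B. \tag{E.1}
$$
For $J\subseteq[B]$, write $S_J=\bigcup_{j\in J}S_j$, $p_J=\sum_{j\in J}p_j$ and $T_J=\sum_{j\in J}Y_j$.

A *grouping* is a partition $J_1,\dots,J_g$ of $[B]$. The sets $S_{J_1},\dots,S_{J_g}$ form a uniform partition of $[M]$. Conditionally on them, the groups are independent, and group $l$ is itself a design on the population $S_{J_l}$. We use both facts repeatedly.

**Lemma 1.** *Let $Z_j$ be a bounded statistic of batch $j$. The following hold even without (4).*

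*(a) $\mathbb E\prod_j|Z_j|\le\prod_j(\mathbb EZ_j^2)^{1/2}$.*

*(b) $\operatorname{Var}(\sum_jZ_j)\le2\sum_j\operatorname{Var}(Z_j)$.*

*(c) If $|Y_j|\le1$ for all $j$, then $\mathbb E\exp\{\lambda(T_J-\mathbb ET_J)\}\le\exp(\lambda^2|J|)$ for all real $\lambda$. Hence $\mathbb E|T_J-\mathbb ET_J|^p\le C_p|J|^{p/2}$.*

*Proof.* We recall the known semigroup argument. After integrating out the $\xi_j$ and approximating, it suffices to prove (a) for positive functions $h_j(S_j)$. Let $P_t$ be the semigroup on partitions with generator $h\mapsto\sum_\tau(h\circ\tau-h)$, where $\tau$ runs over the transpositions of $[M]$. Then $w_j=P_t(h_j^2)$ is a function of $S_j$. Put $F=\prod_j\sqrt{w_j}$. A transposition changes at most two batches, so the arithmetic–geometric mean inequality gives
$$
\frac d{dt}\mathbb EF=\sum_\tau\mathbb E\Big[\frac F2\sum_j\Big(\frac{w_j\circ\tau}{w_j}-1\Big)\Big]\ge\sum_\tau\mathbb E[F\circ\tau-F]=0 .
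$$
Comparing $t=0$ with $t\to\infty$ proves (a). Now apply (a) to the variables $e^{\lambda(Z_j-\mathbb EZ_j)}$. Letting $\lambda\to0$ gives (b), and Hoeffding's lemma gives (c). ∎

For $a:[M]\to\mathbb R$ with $\sum_ia(i)=0$, write $a(S)=\sum_{i\in S}a(i)$. On such vectors we use the inner product $\langle a,b\rangle=\frac M{M-1}\sum_ia(i)b(i)$, with norm $\|\cdot\|$. A direct calculation gives
$$
\mathbb E\,a(S_j)\,b(S_{j'})=\big(p_j\mathbf 1\{j=j'\}-p_jp_{j'}\big)\langle a,b\rangle. \tag{E.2}
$$
A function of a uniform $n$-subset $S$ is *affine* if it has the form $\mathrm{const}+a(S)$. It is *residual* if it is orthogonal in $L^2$ to all affine functions. Every bounded statistic $Z_j$ of batch $j$ has a decomposition
$$
\mathbb E[Z_j\mid S_j]=\mathbb EZ_j+b_j(S_j)+f_j(S_j)
$$
with $f_j$ residual. We call $b_j$ the *slope* of $Z_j$. By (E.2),
$$
p_j^2\|b_j\|^2\le q_j\operatorname{Var}(Z_j). \tag{E.3}
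$$

**Lemma 2.** *Let $S\subseteq R\subseteq[M]$ be a uniform nested pair with $|S|=n<M$ and $|R|=n'$. If $f$ is residual, then so is $\mathbb E[f(S)\mid R]$, and*
$$
\big\|\mathbb E[f(S)\mid R]\big\|_2\le\frac n{n'}\cdot\frac{M-n'}{M-n}\,\|f\|_2 .
$$

*Proof.* The first claim holds because $\mathbb P(i\in R\mid S)$ is affine in $S$. The bound is multiplicative along chains of sets, so we may take $n'=n+1$. We may also take $2\le n\le M-2$, since otherwise $f=0$.

The squared norm on the left equals $\mathbb E[f\,Qf]$, where the kernel $Q$ adds a random unit and then removes one. We have $Q=\{(M-n)I+\mathsf A\}/\{(n+1)(M-n)\}$, with $\mathsf A$ the adjacency matrix of the Johnson graph. The eigenvalues of $\mathsf A$ are $(n-d)(M-n-d)-d$ for $0\le d\le\min\{n,M-n\}$, and the eigenspaces $d=0,1$ span the affine functions (Brouwer et al., 1989, Section 9.1). On residual functions, the eigenvalues of $Q$ are therefore at most
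$$
\frac{(n-1)(M-n-2)}{(n+1)(M-n)}\le\Big(\frac n{n+1}\cdot\frac{M-n-1}{M-n}\Big)^2. \qquad∎
$$

**Lemma 3.** *Let $B\ge2$, and let $Z_j$ have slope $b_j$ and variance $v_j$. For $j\ne j'$, even without (4),*
$$
\big|\operatorname{Cov}(Z_j,Z_{j'})+p_jp_{j'}\langle b_j,b_{j'}\rangle\big|\le q_jq_{j'}\sqrt{v_jv_{j'}}. \tag{E.4}
$$
*Under (4),*
$$
\Big|\operatorname{Var}\Big(\sum_jZ_j\Big)-\sum_jv_j+\Big\|\sum_jp_jb_j\Big\|^2\Big|\le\frac{20}B\sum_jv_j. \tag{E.5}
$$

*Proof.* The conditional expectation of an affine function of $S_j$ given $S_{j'}$ is affine. So affine and residual parts are uncorrelated across batches. Now (E.4) follows from (E.2) and from Lemma 2 with $R=[M]\setminus S_{j'}$. Summing over $j\ne j'$ and using (E.3), the left side of (E.5) is at most $\sum_jq_jv_j+(\sum_jq_j\sqrt{v_j})^2$. By (E.1) this is at most $(4/B+16/B)\sum_jv_j$. ∎

Now let $|Y_j|\le1$ and $B\ge2$. Let $a_j$ be the slope of $Y_j$ and $f_j$ its residual part. Define
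$$
\bar a=\sum_jp_ja_j,\qquad H_j=Y_j-\mathbb EY_j-\bar a(S_j),\qquad s=\sum_j\mathbb EH_j^2 .
$$
Since $\sum_j\bar a(S_j)=0$, we have $T-\mathbb ET=\sum_jH_j$. We claim that
$$
\mathbb EH_j^4\le C,\qquad|\sigma^2-s|\le20s/B\le C. \tag{E.6}
$$
First, $\mathbb E[Y_j\mid i\in S_j]-\mathbb EY_j=a_j(i)(M-m_j)/(M-1)$. Hence $|a_j(i)|\le6$ and $|\bar a(i)|\le6$. Next, (E.1) and (E.2) give $\|a_j\|^2\le6B$, so $p_j\|\bar a\|^2\le12$. The fourth moment of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb E\,\bar a(S_j)^4\le3\cdot12^2+36\cdot12$, which proves the first claim. The slopes $b_j=a_j-\bar a$ of the $H_j$ satisfy $\sum_jp_jb_j=0$, so the second claim follows from (E.5).

For nonempty $J\subseteq[B]$, put
$$
D_J=\mathbb E\Big[\sum_{j\in J}H_j\,\Big|\,S_J\Big],\qquad V_J=\operatorname{Var}(T_J\mid S_J)=\operatorname{Var}\Big(\sum_{j\in J}H_j\,\Big|\,S_J\Big).
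$$
For a grouping, put $\Delta=\sum_lD_{J_l}$ and $V=\sum_lV_{J_l}$. These are the conditional mean and variance of $T-\mathbb ET$ given the $S_{J_l}$. In particular, $\mathbb E\Delta=0$ and $\sigma^2=\mathbb E\Delta^2+\mathbb EV$.

**Lemma 4.** *For any positive integers $r_1,\dots,r_g$ with sum $B$, there is a grouping with $|J_l|=r_l$ such that*
$$
\sum_l\mathbb ED_{J_l}^2\le\frac{30\,gs}B,\qquad\sum_l\mathbb E\Big(V_{J_l}-\frac{r_l}B\sigma^2\Big)^2\le CB .
$$
*We call such a grouping good. By Lemma 1(b), it satisfies $\mathbb E\Delta^2\le60gs/B\le Cg$ and $\operatorname{Var}(V)\le CB$.*

*Proof.* Fix $J$ with $|J|=r$. Put $s_J=\sum_{j\in J}\mathbb EH_j^2\le Cr$, $b_J=\sum_{j\in J}p_jb_j$ and $\omega_J=\|b_J\|^2/p_J$.

*The conditional mean.* We have
$$
D_J=\frac{b_J(S_J)}{p_J}+\sum_{j\in J}\mathbb E[f_j(S_j)\mid S_J],
$$
and the two terms are orthogonal. By (E.2), Lemma 2 and Jensen's inequality,
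$$
\mathbb ED_J^2\le\omega_J+\sum_{j\in J}\frac{p_j}{p_J}\|f_j\|_2^2\le\omega_J+\frac{2s_J}r. \tag{E.7}
$$

*The conditional variance.* Apply (E.5) with $Z_j=H_j\mathbf 1\{j\in J\}$ and subtract (E.7). This gives $\mathbb EV_J\ge s_J-C-2\omega_J$. Applying (E.5) conditionally on $S_J$ gives the pointwise bound
$$
V_J\le U:=\Big(1+\frac{20}r\Big)\,\mathbb E\Big[\sum_{j\in J}H_j^2\,\Big|\,S_J\Big],
$$
which is trivial when $r=1$. So $U-V_J$ is nonnegative and has mean at most $C+2\omega_J$. Lemma 1(b) and (E.6) give $\mathbb E(U-s_J)^2\le Cr$. Since $0\le V_J\le U$,
$$
|V_J-s_J|\le|U-s_J|+\min\{U-V_J,\ s_J\}.
$$
The square of the minimum is at most $s_J(U-V_J)$. Hence $\mathbb E(V_J-s_J)^2\le Cr(1+\omega_J)$.

*Averaging over $J$.* Since $\sum_jp_jb_j=0$, the average of $\|b_J\|^2$ over all $r$-subsets $J$ is
$$
\frac{r(B-r)}{B(B-1)}\sum_jp_j^2\|b_j\|^2\le\frac{4rs}{B^2}.
$$
As $p_J\ge r/(2B)$, the average of $\omega_J$ is at most $8s/B$. The average of $s_J$ is $rs/B$, and that of $(s_J-rs/B)^2$ is at most $Cr$. Using (E.6), the averages of $\mathbb ED_J^2$ and $\mathbb E(V_J-r\sigma^2/B)^2$ are at most $10s/B$ and $Cr$, respectively. By Markov's inequality, a uniformly random grouping is good with probability at least $1/3$. ∎

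**Lemma 5.** *For any random variables $\Delta$ and $V\ge0$ with $\mathbb E\Delta=0$ and $\sigma^2=\mathbb E\Delta^2+\mathbb EV<\infty$,*
$$
\big|\mathbb Ee^{\mathrm iu\Delta-u^2V/2}-e^{-u^2\sigma^2/2}\big|\le2|u|^3\big(\mathbb E|\Delta|^3+\mathbb E|V-\mathbb EV|^{3/2}\big).
$$

*Proof.* Let $X=u\Delta$, $w=u^2\mathbb EV/2$ and $W=u^2(V-\mathbb EV)/2$. Since $w\ge0$ and $w+W\ge0$,
$$
|e^{-w-W}-e^{-w}(1-W)|\le\min\{W^2/2,\ 2|W|\}\le|W|^{3/2}.
$$
Since $\mathbb EW=0$, we have $|\mathbb Ee^{\mathrm iX}W|\le\mathbb E|XW|\le\mathbb E|X|^3+\mathbb E|W|^{3/2}$. Taylor's theorem gives $|\mathbb Ee^{\mathrm iX}-e^{-\mathbb EX^2/2}|\le\mathbb E|X|^3$. Adding the three errors proves the claim. ∎

In the next two sections, $\psi$ is the characteristic function of $T-\mathbb ET$. For a grouping, $\psi_l$ is the conditional characteristic function of $T_{J_l}-\mathbb E[T_{J_l}\mid S_{J_l}]$ given $S_{J_l}$. Conditional independence and Lemma 1(a) give
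$$
\psi(u)=\mathbb E\Big[e^{\mathrm iu\Delta}\prod_l\psi_l(u)\Big],\qquad|\psi(u)|\le\prod_l\big(\mathbb E|\psi_l(u)|^2\big)^{1/2}. \tag{E.8}
$$

## S.3 Proof of Theorem 1

The variance bound follows from (E.5), and is trivial for $B=1$.

**Step 1: a third-order bound.** Let $e(B)$ be the least constant such that
$$
|\psi(u)-e^{-u^2\sigma^2/2}|\le e(B)\,|u|^3
$$
for all $u$, all designs with $B$ batches, and all $|Y_j|\le1$. Then $e(1)\le8$.

For $B\ge2$, take a good grouping with sizes $\lfloor B/2\rfloor$ and $\lceil B/2\rceil$. Lemma 4 gives $\mathbb E\Delta^2\le C$. Lemma 1(c) and Jensen's inequality give $\mathbb E\Delta^6\le CB^3$. Therefore
$$
\mathbb E|\Delta|^3\le(\mathbb E\Delta^2)^{3/4}(\mathbb E\Delta^6)^{1/4}\le CB^{3/4},\qquad\mathbb E|V-\mathbb EV|^{3/2}\le CB^{3/4}.
$$
In (E.8), replace each $\psi_l$ by $\gamma_l:=\exp(-u^2V_{J_l}/2)$ and apply Lemma 5. For an absolute constant $C_1$, this yields
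$$
e(B)\le e(\lfloor B/2\rfloor)+e(\lceil B/2\rceil)+C_1B^{3/4}.
$$
Since $\lfloor B/2\rfloor^{3/4}+\lceil B/2\rceil^{3/4}\ge\frac76B^{3/4}$, induction gives
$$
e(B)\le(8+6C_1)B-6C_1B^{3/4}\le CB .
$$

Put $L=B/\sigma^3$. As $\sigma^2\le2B$, each of $B^{-1/2}$, $1/\sigma$ and $\sqrt B/\sigma^2$ is at most $CL$. We may therefore assume $L\le1$ and $B\ge300$, since otherwise the theorem is trivial.

**Step 2: low frequencies.** Keep the same grouping and let $u=t/\sigma$. By Lemma 4 and Chebyshev's inequality, the event $\min_lV_{J_l}<\sigma^2/6$ has probability at most $CB/\sigma^4\le CL^2$. Hence $\mathbb E\gamma_l\le e^{-t^2/12}+CL^2$. Step 1, applied conditionally, gives
$$
|\psi_1\psi_2-\gamma_1\gamma_2|\le CL|t|^3(\gamma_1+\gamma_2)+CL^2t^6 .
$$
We also have
$$
|e^{\mathrm iu\Delta}\gamma_1\gamma_2-e^{-t^2/2}|\le e^{-t^2/2}|u\Delta|+e^{-t^2/6}u^2|V-\sigma^2|+|t|\,\mathbf 1\{V<\sigma^2/3\}.
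$$
Here $\mathbb E|\Delta|\le C$ and $\mathbb E|V-\sigma^2|\le C\sqrt B$. Taking expectations,
$$
|\psi(t/\sigma)-e^{-t^2/2}|\le CL(|t|+|t|^3)e^{-t^2/12}+CL^2(|t|+t^6). \tag{E.9}
$$

**Step 3: higher frequencies.** Take a good grouping into $\lfloor B/300\rfloor$ groups, each of size at most $600$. Then $\mathbb E\Delta^2\le s/5\le\sigma^2/4$ by (E.6), so $\mathbb EV\ge3\sigma^2/4$. Let $T'_{J_l}$ be a conditionally independent copy of $T_{J_l}$. For $|u|\le1/1200$,
$$
|\psi_l(u)|^2=\mathbb E\big[\cos\{u(T_{J_l}-T'_{J_l})\}\mid S_{J_l}\big]\le1-\tfrac23u^2V_{J_l}.
$$
By (E.8), $|\psi(t/\sigma)|\le e^{-t^2/4}$ for $|t|\le\sigma/1200$.

**Step 4: smoothing.** Esseen's inequality (Petrov, 1975, Chapter V) bounds the Kolmogorov distance by
$$
C\int_0^{\sigma/1200}\frac{|\psi(t/\sigma)-e^{-t^2/2}|}{t}\,dt+\frac C\sigma .
$$
Use (E.9) for $t\le L^{-1/6}$ and Step 3 for larger $t$. Each contribution is at most $CL$. ∎

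## S.4 Proof of Theorem 2

We may assume that $B$ is large. In Steps 1–4, suppose $\sigma^2\ge B-B^{3/5}$. Applying (E.5) to the $Y_j$ gives
$$
\|\bar a\|^2\le B^{3/5}+20. \tag{E.10}
$$

**Step 1: parity is the only lattice effect.** We show that for all real $u$,
$$
|\psi(u)|\le\exp\{-B\sin^2(2u)/40\}. \tag{E.11}
$$
Let $J=\{j,j'\}$. The argument for (E.7), applied to the $Y_j$ in place of the $H_j$, gives
$$
\mathbb E\big(\mathbb E[T_J\mid S_J]\big)^2\le\frac{\|p_ja_j+p_{j'}a_{j'}\|^2+p_j\|f_j\|_2^2+p_{j'}\|f_{j'}\|_2^2}{p_J}\le1+\frac4B+\frac{2p_jp_{j'}\langle a_j,a_{j'}\rangle}{p_J}.
$$
The last step uses $p_j\|a_j\|^2+\|f_j\|_2^2\le1/(1-p_j)\le1+4/B$. By (E.3) and (E.4), $\operatorname{Var}(T_J)\ge2-C/B$. Subtract, multiply by $p_J$, and sum over all pairs:
$$
\sum_{|J|=2}p_J\,\mathbb EV_J\ge(1-C/B)(B-1)-\|\bar a\|^2=(1-o(1))B .
$$
As $p_J\le4/B$, the average of $\mathbb EV_J$ over pairs is at least $1/2-o(1)$. So some grouping into pairs, with one singleton if $B$ is odd, has $\sum\mathbb EV_J\ge B/5$ over its pairs.

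For a pair $J=J_l$, the variable $Z=(T_J-T_J')/2$ lies in $\{0,\pm1,\pm2\}$. Hence $1-\cos(2uZ)\ge\frac12Z^2\sin^2(2u)$. Since $\mathbb E[Z^2\mid S_J]=V_J/2$, we get $|\psi_l(u)|^2\le1-V_J\sin^2(2u)/4$. Now (E.8) gives (E.11).

**Step 2: the skewness is negligible.** Let $u_0=9\sqrt{(\log B)/B}$ and $t=u\sqrt B$. We show that for $|u|\le u_0$,
$$
|\psi(u)-e^{-u^2\sigma^2/2}|\le CB^{-3/5}(|t|^3+t^4). \tag{E.12}
$$
Take a good grouping into $g=\lceil B^{3/5}\rceil$ groups of size at most $r=\lceil B^{2/5}\rceil$. Put
$$
\mu_l=\mathbb E[T_{J_l}\mid S_{J_l}]=D_{J_l}+\bar a(S_{J_l}),
$$
so that $\Delta=\sum_l\mu_l$. Lemma 4, (E.2) and (E.10) give $\sum_l\mathbb E\mu_l^2\le Cg$. Lemma 1(c) and Jensen's inequality give $\mathbb Ee^{\lambda\mu_l}\le e^{\lambda^2r}$ for all $\lambda$.

We first bound $\mathbb E|\Delta|^3$. Let $|\lambda|=g^{-1/2}$. Splitting at $|\mu_l|=\sqrt g$,
$$
\mathbb E\big[\mu_l^2e^{2|\lambda\mu_l|}\big]\le e^2\,\mathbb E\mu_l^2+g^{-2}\,\mathbb E\big[\mu_l^6e^{2|\lambda\mu_l|}\big]\le e^2\,\mathbb E\mu_l^2+Cr^3/g^2 .
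$$
Here $r^3/g^2\le C$. Since $\mathbb E\mu_l=0$, it follows that $\mathbb Ee^{2\lambda\mu_l}\le1+C(1+\mathbb E\mu_l^2)/g$. Lemma 1(a) then gives $\mathbb Ee^{\pm\Delta/\sqrt g}\le C$. Thus $\mathbb E|\Delta|^3\le Cg^{3/2}\le CB^{9/10}$.

Next, let $\kappa_l=\mathbb E[(T_{J_l}-\mu_l)^3\mid S_{J_l}]$ and $\kappa=\sum_l\kappa_l$. We have
$$
\mathbb E\kappa_l=\mathbb ET_{J_l}^3-3\operatorname{Cov}(\mu_l,V_{J_l})-\mathbb E\mu_l^3 .
$$
We bound the three terms, summed over $l$.

- As $Y_j^2=1$ and $\mathbb EY_j=0$, only distinct triples contribute to $\mathbb ET_{J_l}^3$. Treating $S_{j'}\cup S_{j''}$ as one batch in (E.3) and (E.4) gives $|\mathbb EY_jY_{j'}Y_{j''}|\le C/B$. So $\sum_l|\mathbb ET_{J_l}^3|\le Cgr^3/B\le CB^{4/5}$.
- By Cauchy–Schwarz and Lemma 4, $\sum_l|\operatorname{Cov}(\mu_l,V_{J_l})|\le C\sqrt{gB}\le CB^{4/5}$.
- By Hölder's inequality, $\sum_l\mathbb E|\mu_l|^3\le Cr^{3/4}\sum_l(\mathbb E\mu_l^2)^{3/4}\le Cgr^{3/4}\le CB^{9/10}$.

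Lemma 1(c), applied conditionally, gives $|\kappa_l|\le Cr^{3/2}$. So $\operatorname{Var}(\kappa)\le Cgr^3\le CB^{9/5}$ by Lemma 1(b). Altogether, $\mathbb E|\kappa|\le CB^{9/10}$.

The conditional fourth central moment of $T_{J_l}$ is at most $Cr^2$, and $u_0^2r\to0$. Taylor expansion therefore gives
$$
\log\psi_l(u)=-u^2V_{J_l}/2-\mathrm iu^3\kappa_l/6+O(u^4r^2).
$$
Summing over $l$ and exponentiating,
$$
\mathbb E\Big|\prod_l\psi_l(u)-e^{-u^2V/2}\Big|\le|u|^3\,\mathbb E|\kappa|+Cgu^4r^2\le CB^{-3/5}(|t|^3+t^4).
$$
Together with (E.8), Lemma 5 and $\operatorname{Var}(V)\le CB$, this proves (E.12).

**Step 3: parity is nearly independent of $T$.** We show that for $|u|\le u_0$,
$$
\big|\mathbb E[(-1)^Ke^{\mathrm iuT}]-\beta e^{-u^2\sigma^2/2}\big|\le CB^{-1/10}|t| .
$$
Keep the grouping of Step 2. Write $(-1)^K=\prod_l\chi_l$, where $\chi_l=\prod_{j\in J_l}(-Y_j)$. Put $c_l=\mathbb E[\chi_l\mid S_{J_l}]$ and $d_l=1-|c_l|$. Then
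$$
\mathbb E\big[\chi_le^{\mathrm iu(T_{J_l}-\mu_l)}\mid S_{J_l}\big]=c_l\psi_l+\eta_l,\qquad\eta_l:=\mathbb E\big[(\chi_l-c_l)(e^{\mathrm iu(T_{J_l}-\mu_l)}-1)\mid S_{J_l}\big].
$$
We have $|\eta_l|\le2r|u|(1-c_l^2)\le4r|u|d_l\le d_l/2$. So both $|c_l\psi_l|$ and $|c_l\psi_l+\eta_l|$ are at most $1-d_l/2$. Telescoping,
$$
\Big|\prod_l(c_l\psi_l+\eta_l)-\prod_lc_l\psi_l\Big|\le8r|u|\sum_l\frac{d_l}2\prod_{l'\ne l}\Big(1-\frac{d_{l'}}2\Big)\le8r|u|\le CB^{-1/10}|t|.
$$
The sum is at most one because it is the probability of exactly one success in independent trials. By Step 2 and Lemma 4,
$$
\mathbb E\Big|e^{\mathrm iu\Delta}\prod_l\psi_l-e^{-u^2\sigma^2/2}\Big|\le C\big\{|t|B^{-1/5}+t^2B^{-2/5}+(|t|^3+t^4)B^{-3/5}\big\}.
$$
The claim follows, since $|\prod_lc_l|\le1$ and $\mathbb E\prod_lc_l=\beta$.

**Step 4: inversion.** For an odd integer $n$, we have $\operatorname{sgn}(n)=\frac2\pi\int_0^{\pi/2}\frac{\sin(nu)}{\sin u}\,du$. Since $T+y=2(K-k)-1$ is odd,
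$$
\mathbb P(K\le k)=\frac12-\frac1\pi\int_0^{\pi/2}\frac{\mathbb E\sin\{u(T+y)\}}{\sin u}\,du .
$$
On $[u_0,\pi/2-u_0]$, (E.11) gives $|\psi|\le B^{-2}$, so this range contributes $O(1/B)$.

On $[0,u_0]$, (E.12) lets us replace the numerator by $e^{-u^2\sigma^2/2}\sin(uy)$, with error $O(\epsilon_B)$. Replacing $\sin u$ by $u$ and extending the integral to infinity costs $O(1/B)$. Together with the constant $1/2$, this range gives $\Phi(-y/\sigma)+O(\epsilon_B)$.

On the remaining range, put $u=\pi/2-w$. Then $\sin\{u(T+y)\}=-(-1)^{K-k}\cos\{w(T+y)\}$. By Step 3, the contribution is
$$
\frac{(-1)^k\beta}\pi\int_0^\infty e^{-w^2\sigma^2/2}\cos(wy)\,dw+O(B^{-3/5}\log B)=(-1)^k\,\frac\beta\sigma\,\varphi\Big(\frac y\sigma\Big)+O(\epsilon_B).
$$
All errors are uniform in $k$. This proves part 1.

**Step 5: proof of part 2.** Part 1, applied to independent signs, gives $G_B(k)=\Phi(-x)+O(\epsilon_B)$.

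First suppose $\sigma^2\ge B-B^{3/5}$. Since $\sigma^2\le B+20$ and $y>0$, we have $\Phi(-y/\sigma)\le\Phi(-x)+C/B$. Also $\varphi(y/\sigma)/\sigma=\varphi(x)/\sqrt B+O(B^{-9/10})$. Part 2 then follows from part 1.

Now suppose $\sigma^2<B-B^{3/5}$, and put $\delta=\Phi(-A)/(2A^2)$. If $\sigma^2\le\delta B$, Chebyshev's inequality gives
$$
\mathbb P(K\le k)=\mathbb P(T\le-y)\le\Phi(-x)/2 .
$$
If $\sigma^2>\delta B$, use Theorem 1 and $y/\sigma\ge x(1+B^{-2/5}/2)$ to get
$$
\mathbb P(K\le k)\le\Phi(-x)-c_AB^{-2/5}+C_AB^{-1/2}.
$$
In both cases $\mathbb P(K\le k)\le G_B(k)-B^{-1/2}$ once $B$ is large in terms of $A$. This implies part 2, because $|\beta|\varphi(x)\le1$. ∎

## S.5 Proofs of Theorem 3 and Proposition 1

**A parity construction.** Let $B\ge2$, let all batches have size $m$, and let $M=Bm$. Mark $n$ units. Set $\widehat\theta_j=-1$ if $S_j$ contains an odd number of marked units, and $\widehat\theta_j=1$ otherwise. The target is $\theta_0=0$.

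As $m\to\infty$, the marked units fall into batches independently and uniformly, so
$$
\mathbb E\prod_{j\in J}\widehat\theta_j\to(1-2|J|/B)^n .
$$
Now let $n\to\infty$ with fixed parity. The limit vanishes unless $J=\emptyset$ or $J=[B]$. Hence the number $K$ of negative estimates converges in law to $\mathrm{Bin}(B,1/2)$ conditioned on $(-1)^K=\beta$. We are free to choose $\beta=(-1)^n\in\{\pm1\}$.

Along this limit, $\mathbb P(\widehat\theta_j=1)\to1/2$. Resetting the estimator to $0$ on a vanishing fraction of the $m$-subsets therefore makes $\mathcal E_B=0$ exactly, without changing the limit.

Put $h(k)=2^{-B}\binom{B-1}k$. The identity $\sum_{l\le k}(-1)^l\binom Bl=(-1)^k\binom{B-1}k$ shows that under the limit law
$$
\mathbb P(K\le k)=G_B(k)+(-1)^k\beta\,h(k),\qquad\mathbb P(B-K\le k)=G_B(k)+(-1)^{B+k}\beta\,h(k). \tag{E.13}
$$
We also have $G_B(k)+h(k)=G_{B-1}(k)$. For $x=(B-2k-1)/\sqrt B$ in a bounded range, Stirling's formula gives $h(k)=\varphi(x)/\sqrt B+O(1/B)$. For $k\in\{k_\alpha,k_\alpha+1\}$, the classical Berry–Esseen theorem gives $x=z_{\alpha/2}+O_\alpha(B^{-1/2})$. Finally,
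$$
\mathbb E(-1)^{k^*}=(-1)^{k_\alpha}(1-2\tau_\alpha). \tag{E.14}
$$
In parts 2 and 3 we may assume that $B$ is large in terms of $\alpha$.

**Lower bounds in Theorem 3.** For part 1, take $\beta=(-1)^k$ in (E.13). For part 2, the two ways of missing $\theta_0$ are disjoint. Add the two probabilities in (E.13), average over $k^*$ using (E.14), and choose the sign of $\beta$ that maximizes the result. This gives $\alpha+\Gamma_{B,\alpha}+O_\alpha(1/B)$.

**Upper bounds in parts 1 and 2.** Let $Y_j^0=1$ if $\widehat\theta_j<\theta_0$ and $Y_j^0=-1$ if $\widehat\theta_j>\theta_0$. Break ties with an independent coin, chosen to bring $\mathbb P(Y_j^0=1)$ as close to $1/2$ as possible. Then $|\mathbb P(Y_j^0=1)-1/2|\le\mathcal E_B$. With $K^0=\#\{j:Y^0_j=1\}$,
$$
\{\widehat\theta_{(k+1)}>\theta_0\}\subseteq\{K^0\le k\},\qquad\{\widehat\theta_{(B-k)}<\theta_0\}\subseteq\{B-K^0\le k\}.
$$
If $\mathcal E_B=0$, the signs are fair, and Theorem 2 with $|\beta|\le1$ gives part 1.

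For any fair signs, apply Theorem 2 to both $(Y_j)$ and $(-Y_j)$. Since $\mathbb E(-1)^{B-K}=(-1)^B\beta$, (E.14) gives
$$
\mathbb P(K\le k^*)+\mathbb P(B-K\le k^*)\le\alpha+\Gamma_{B,\alpha}+C_\alpha\epsilon_B. \tag{E.15}
$$
This completes part 2.

**Proof of part 3.** Write $z=z_{\alpha/2}$ and $T^0=\sum_jY_j^0$. We may assume $\sqrt B\,\mathcal E_B\le z/8$, so that $|\mathbb ET^0|\le z\sqrt B/4$. For large $B$, miscoverage forces $|T^0|\ge3z\sqrt B/4$. If $\operatorname{Var}(T^0)\le\alpha z^2B/4$, Chebyshev's inequality bounds the miscoverage by $\alpha$.

Otherwise, Theorem 1 gives $\max_l\mathbb P(K^0=l)\le C_\alpha/\sqrt B$. Independently for each $j$, overwrite $Y_j^0$ by its less likely value with the probability that makes the resulting sign $Y_j$ fair. This probability is at most $2\mathcal E_B$. Let $R$ be the number of overwritten indices. Then $R$ is independent of $K^0$, and $|K-K^0|\le R$. Hence
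$$
\mathbb P(K^0\le k)\le\mathbb P(K\le k)+\mathbb P(k-R<K^0\le k)\le\mathbb P(K\le k)+C_\alpha\sqrt B\,\mathcal E_B .
$$
The same bound holds for $B-K^0$ and $B-K$. Now apply (E.15). ∎

**Proof of Proposition 1.** The second term in the maximum follows from (E.13) with $k=0$ and $\beta=1$.

For the first term, take $M=2B$ units, mark half of them, and use batches of size two. A batch contains exactly one marked unit with probability $B/(2B-1)$. In that case, set $\widehat\theta_j=1$ with probability $1-1/(2B)$, using $\xi_j$. In all other cases set $\widehat\theta_j=-1$. Then $\mathcal E_B=0$ for $\theta_0=0$, and
$$
\mathbb P(\widehat\theta_{(1)}>0)=\Big(1-\frac1{2B}\Big)^B\,2^B\binom{2B}B^{-1}\ge\frac12\sqrt{\pi B}\;2^{-B}. \qquad∎
$$

## S.6 Proof of Theorem 4

Let $K_t=\#\{j:\widehat\theta_j\le\theta_0+t/\lambda_B\}$ and $h_\rho(t)=|t|^\rho\operatorname{sgn}(t)$. The variance bound in Theorem 1 gives $v\le1$. By (5) at $t=0$, together with Theorem 1 if $v>0$ and Chebyshev's inequality if $v=0$,
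$$
X_B:=\frac{K_0-B/2}{\sqrt B}\ \overset d\to\ X\sim N(0,v/4).
$$
For fixed $t$, Lemma 1(b) and (5) give $\operatorname{Var}(K_t-K_0)=O(\sqrt B)$. Therefore
$$
\frac{K_t-B/2}{\sqrt B}=X_B+h_\rho(t)+o_P(1).
$$
Now $\lambda_B(\widehat\theta_{(l)}-\theta_0)\le t$ if and only if $K_t\ge l$. The ranks of the two endpoints are $B/2\mp z_{\alpha/2}\sqrt B/2+O(1)$. So the centered and scaled endpoints converge jointly in distribution to
$$
h_\rho^{-1}(-z_{\alpha/2}/2-X)\qquad\text{and}\qquad h_\rho^{-1}(z_{\alpha/2}/2-X).
$$
The distance between these limits is $\mathscr G(W,z_{\alpha/2})$ with $W=z_{\alpha/2}/2-X$. Neither limit has an atom at zero, so the coverage converges to $\mathbb P(|X|\le z_{\alpha/2}/2)$. ∎
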